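# Bayesian Nonparametric Estimation of the Median: An Extension of Doss's Formula and Its Converse

Claude

*Autonomous unpublished manuscript*

Suppose that $X_i=\theta+\varepsilon_i$, where the errors are a sample from a distribution $F$ with median 0, and that $F$ and $\theta$ have independent priors. For a Dirichlet-type prior with continuous base density $g$, Doss showed that the posterior of $\theta$ is its prior multiplied by a step function and by $\prod g(X_i-\theta)$, taken over distinct observations. We compute the posterior for all priors of species sampling type, with arbitrary weights and an arbitrary base measure of median 0.

The main result is a converse. Let $g$ be positive and continuous and satisfy a mild tail condition, and let the prior on $\theta$ be nonatomic with full support. If the Laplace transforms of the two halves of $g$ have no zeros in the closed right half-plane, then no other prior on $F$ gives a posterior of Doss's form for all sample sizes. For symmetric $g$ the condition on zeros is necessary. Doss's own formula determines the prior on $F$ if and only if the Fourier transforms of the two halves have no common zero.

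## 1. Introduction and summary.

Suppose that $X_i=\theta+\varepsilon_i$, $i=1,\dots,n$, where the $\varepsilon_i$ are i.i.d. from an unknown $F$ with median 0. To estimate $\theta$, a Bayesian places a prior $\mu$ on $F$ and an independent prior $\nu$ on $\theta$, and integrates $F$ out. Doss (1985) did this for the prior $\mathscr D_\alpha^*$, under which the two halves of $F$ are independent Dirichlet processes. Write $\alpha=2a\alpha_0$, with $\alpha_0$ a probability measure. His Theorem 1 assumes that $\alpha_0$ has a continuous density $g$, and states that

$$\nu(d\theta|X)=c(X)\,\frac{\prod^* g(X_i-\theta)}{\Gamma(a+nF_n(\theta))\,\Gamma(a+n-nF_n(\theta))}\,\nu(d\theta).\tag{1.1}$$

Here $F_n$ is the empirical c.d.f., $c(X)$ normalizes, and the star means that each distinct value is counted once.

Much of the appeal of (1.1) lies in its form. Call a Borel function $L(x,\theta)\ge0$ a *step factor* if, for each $x\in\mathscr R^n$, it is constant in $\theta$ on each component of $\mathscr R\setminus\{x_1,\dots,x_n\}$. Then (1.1) is an instance of

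$$\nu(d\theta|X)=L(X,\theta)\,{\prod}^* g(X_i-\theta)\,\nu(d\theta),\qquad L\text{ a step factor}.\tag{1.2}$$

Under (1.2), uncertainty about $F$ only reweights a parametric posterior among the gaps between observations. We ask which priors have this property.

The closest extensions of (1.1) keep the Dirichlet process and a base density. Hjort (1986; 1996, Section 3.2) fixed the probabilities of several sets and allowed general transformations of the errors. Lee, Lee, Lee and Jo (2025) conditioned the Dirichlet process on general functionals, a direction not pursued here. We know of no earlier converse.

Section 2 introduces the class $\mathscr S(\alpha_0)$ of priors of species sampling type, a two-sided version of the models of Kingman (1978) and Pitman (1996). Section 3 contains three theorems.

Theorem 1 gives the posterior for every prior in $\mathscr S(\alpha_0)$, every $\alpha_0$ with median 0, and every $\nu$. It contains (1.1), and it yields (1.2) whenever $\alpha_0$ has a density. Its proof is elementary. The product over distinct values goes back to Antoniak (1974), and we treat atoms of $\alpha_0$ by summing over latent partitions, as in Canale et al. (2017) and Bassetti and Ladelli (2019).

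Theorem 2 is the main result. Under conditions A1, A2 and B below, a prior satisfies (1.2) for all $n$ *if and only if* it belongs to $\mathscr S(\alpha_0)$. The competing priors are arbitrary, and the heights of the steps may depend on the data in any way. The conditions hold if $g$ is positive, continuous and unimodal at its median 0, and $\nu$ has a positive density. For symmetric $g$, condition B is also necessary. For asymmetric $g$ we prove only that it is sufficient.

Theorem 3 gives, under A1 and A2, a necessary and sufficient condition for (1.1) to characterize $\mathscr D_\alpha^*$ among all priors.

The Dirichlet process and species sampling models have well-known characterizations through their prediction rules; see Lo (1991) and Hansen and Pitman (2000). A prediction rule specifies the law of the errors. By contrast, the posterior of $\theta$ specifies only their conditional law given their differences. We recover the rest from exchangeability, the median constraint, and the closure theorems of Wiener and Nyman.

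Section 4 discusses the step factor, the star, and an unknown scale. Section 5 treats quantiles and extends Hjort's formula.

## 2. Preliminaries.

**2.1. The basic setup.** Let $\mathscr P^*$ be the set of distributions with $F(0^-)\le\frac12\le F(0)$, with the Borel sets of the weak topology. We take $F\sim\mu$ on $\mathscr P^*$, errors that are i.i.d. from $F$ given $F$, and $\theta\sim\nu$ independent of these. A formula for $\nu(d\theta|X)$ means that its right side is almost surely a regular conditional distribution of $\theta$ given $X=(X_1,\dots,X_n)$.

Symbols such as $\mathbf k,\mathbf l,\mathbf n$ denote finite, possibly empty, vectors of positive integers. We write $|\mathbf k|$ for the sum of the entries and $(\mathbf k,\mathbf l)$ for concatenation. The vector $\mathbf k+e_j$ is $\mathbf k$ with its $j$th entry increased by 1. Also, $(u)_k=u(u+1)\cdots(u+k-1)$.

**2.2. Priors of species sampling type.** Let $\alpha_0\in\mathscr P^*$. Put $r(y)=1$ for $y<0$ and $r(y)=0$ for $y>0$. Put $r(0)=(\frac12-\alpha_0(0^-))/\alpha_0\{0\}$, or $r(0)=1$ if $\alpha_0\{0\}=0$. Then $\beta_-=2r\alpha_0$ and $\beta_+=2(1-r)\alpha_0$ are probability measures.

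A *weight sequence* is a nonincreasing nonnegative sequence with sum at most 1. Let $W^-$ and $W^+$ be random weight sequences with any joint law. Independently of them and of each other, choose $Z_i^\pm\sim\beta_\pm$, and set

$$F_\pm=\sum_iW_i^\pm\delta_{Z_i^\pm}+\Big(1-\sum_iW_i^\pm\Big)\beta_\pm,\qquad F=\tfrac12F_-+\tfrac12F_+.\tag{2.1}$$

The laws of all such $F$ make up $\mathscr S(\alpha_0)$.

Given a weight sequence $w$, label $|\mathbf k|$ items independently. Each receives label $i$ with probability $w_i$, and with the remaining probability a label of its own. Let $\pi_{\mathbf k}(w)$ be the probability that the labels induce a specified partition with block sizes $\mathbf k$. Put $\pi_\emptyset=1$ and

$$p(\mathbf k;\mathbf l)=E\,\pi_{\mathbf k}(W^-)\,\pi_{\mathbf l}(W^+).\tag{2.2}$$

A *signed partition* $\tau$ is a partition of $\{1,\dots,n\}$ with a sign attached to each block. We write $p(\tau)=p(\mathbf k;\mathbf l)$, where $\mathbf k$ and $\mathbf l$ list the sizes of its negative and positive blocks. By (2.1), the errors can be generated in two stages. First choose $\tau$ with probability $2^{-n}p(\tau)$. Then give the blocks independent values, from $\beta_-$ or $\beta_+$ according to sign.

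The prior $\mathscr D_\alpha^*$ corresponds to independent Poisson–Dirichlet weights with parameter $a$. For these, Ewens's formula gives

$$E\,\pi_{\mathbf k}(W^\pm)=\frac{\Gamma(a)}{\Gamma(a+|\mathbf k|)}\prod_j\big[a\,(k_j-1)!\big];\tag{2.3}$$

see Pitman (2006, Chapters 2 and 3). Zero weights give the point mass at $\alpha_0$.

**2.3. Conditions for the converse.** None of the following is needed for Theorem 1.

ASSUMPTION A1. $\alpha_0\in\mathscr P^*$ has a positive continuous density $g$, and $\sum_{i\in\mathbb Z}\max_{[i,i+1]}g<\infty$.

ASSUMPTION A2. $\nu$ has no atoms and has support $\mathscr R$.

Put $g_\pm(x)=2g(x)I\{\pm x>0\}$ and $G_\pm(\lambda)=\int e^{-\lambda|x|}g_\pm(x)\,dx$.

CONDITION B. Neither $G_-$ nor $G_+$ has a zero with $\operatorname{Re}\lambda\ge0$.

CONDITION C. $G_-$ and $G_+$ have no common zero on the imaginary axis. Equivalently, the Fourier transforms of $g_-$ and $g_+$ have no common real zero.

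Clearly B implies C. A positive continuous density that is unimodal at its median 0 satisfies A1 and B. Indeed, for $x>0$ we have $g_+(x)=\gamma(x,\infty)$, with $\gamma$ a finite nonatomic measure. For $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$, the number $\lambda G_+(\lambda)=\int(1-e^{-\lambda x})\gamma(dx)$ has positive real part. The same applies to $G_-$.

The conditions can fail. For $g\propto(1+bx^4)e^{-|x|}$ with $b>0$, the transforms are rational with zeros $-1+(6b)^{1/4}(\pm1\pm i)$. So B holds exactly when $b<1/6$, and C exactly when $b\ne1/6$.

We use two classical results.

*Wiener's theorem* (Rudin, 1991, Theorem 9.4). If the Fourier transforms of a family in $L^1(\mathscr R)$ have no common zero, then the translates of its members span a dense subspace.

*Nyman's theorem* (Nyman, 1950; see also Borichev and Hedenmalm, 1995). Suppose that $f\in L^1(0,\infty)$ has 0 in its support and that its Laplace transform has no zero with $\operatorname{Re}\lambda\ge0$. Then the translates $f(\cdot-t)$, $t\ge0$, span a dense subspace of $L^1(0,\infty)$.

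**LEMMA 1.** *Assume A1.*

(i) *Let $J$ be a measure on $(0,\infty)^d$ with $\int\prod_jg_+(v_j-t_j)\,J(dv)=c<\infty$ for all $t\in[0,\infty)^d$. Under B, $J$ is $c$ times Lebesgue measure.*

(ii) *Let $\kappa$ be a measure on $\mathscr R$ with $\sup_t\kappa[t,t+1]<\infty$. Suppose that $\int g_\pm(w-t)\kappa(dw)=c_\pm$ for almost all $t$. Under C, $\kappa$ is $c_+$ times Lebesgue measure.*

PROOF. (i) Since $g_+$ is bounded away from 0 on $(0,1]$, the $J$-measures of unit cubes are bounded. Let $\varphi$ be continuous with compact support in $(0,\infty)^d$. Then

$$\psi(x)=\int\varphi(v-x)\,J(dv)\tag{2.4}$$

is bounded and continuous on $[0,\infty)^d$. By Fubini's theorem, $\psi-c\int\varphi$ integrates to 0 against each function $\prod_jg_+(x_j-t_j)$. By Nyman's theorem, applied in each coordinate, these functions span a dense subspace of $L^1((0,\infty)^d)$. Hence $\int\varphi\,dJ=\psi(0)=c\int\varphi$.

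(ii) Define $\psi$ on $\mathscr R$ in the same way from $\kappa$. Then $\int\psi(x)g_\pm(x-t)\,dx=c_\pm\int\varphi$ for all $t$. Integration against $g_\mp(t)\,dt$ makes the two left sides equal, so $c_-=c_+$. Now conclude as in (i), using Wiener's theorem. □

## 3. The posterior distribution of θ.

NOTATION.

N1. $y_1,\dots,y_m$ are the distinct values of $x_1,\dots,x_n$ in order of appearance. The sets $I_j=\{i:x_i=y_j\}$ form the *tie partition*, and $n_j$ is the size of $I_j$. The random version of $y$ is $Y$.

N2. $\mathbf k(\theta)$ lists the $n_j$ with $y_j\le\theta$, and $\mathbf l(\theta)$ lists the others.

N3. $\nu_m(d\theta|y)$ is the posterior in the parametric model in which $\theta\sim\nu$ and $y_1,\dots,y_m$ are i.i.d. from $\alpha_0(\cdot-\theta)$.

N4. If a signed partition $\tau$ refines the tie partition, $b_j^-$ and $b_j^+$ count its negative and positive blocks inside $I_j$. We take $0^0=1$.

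**THEOREM 1.** *Let $\alpha_0\in\mathscr P^*$, $\mu\in\mathscr S(\alpha_0)$ and $\nu$ be arbitrary. Then*

$$\nu(d\theta|X)=c(X)\,M(X,\theta)\,\nu_m(d\theta|Y),\tag{3.1}$$

*where*

$$M(x,\theta)=\sum_\tau p(\tau)\prod_{j=1}^m r(y_j-\theta)^{b_j^-}\,\big(1-r(y_j-\theta)\big)^{b_j^+}\,\big(2\alpha_0\{y_j-\theta\}\big)^{b_j^-+b_j^+-1}.\tag{3.2}$$

*The sum is over the signed partitions that refine the tie partition. If $\alpha_0$ is nonatomic, then $M(x,\theta)=p(\mathbf k(\theta);\mathbf l(\theta))$. If $\alpha_0$ has a Borel density $g$, then*

$$\nu(d\theta|X)=c(X)\,p(\mathbf k(\theta);\mathbf l(\theta))\,{\prod}^*g(X_i-\theta)\,\nu(d\theta).\tag{3.3}$$

PROOF. Take $b^-$ draws from $\beta_-$ and $b^+$ draws from $\beta_+$, all independent, with $b^-+b^+\ge1$. The probability that they coincide and that their common value lies in $du$ is

$$2\,r(u)^{b^-}(1-r(u))^{b^+}(2\alpha_0\{u\})^{b^-+b^+-1}\alpha_0(du).$$

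Apply this within each $I_j$ to the two-stage description in Section 2.2, and sum over $\tau$. On the set of $y$ with distinct coordinates we get

$$P\{\text{ties }I_1,\dots,I_m;\ Y\in dy\mid\theta\}=2^{m-n}M(x,\theta)\prod_j\alpha_0(dy_j-\theta).\tag{3.4}$$

The measure $\nu(d\theta)\prod_j\alpha_0(dy_j-\theta)$ is its $y$-marginal times $\nu_m(d\theta|y)$. Since $M$ is bounded, (3.1) follows wherever $\int M(x,\theta)\nu_m(d\theta|y)>0$. By (3.4), the remaining $x$ have probability 0.

If $\alpha_0$ is nonatomic, only the tie partition itself contributes to (3.2), and $r$ determines its signs. If $\alpha_0$ has a density, Bayes's formula for $\nu_m$ gives (3.3). □

For example, let $\mu=\mathscr D_\alpha^*$, and assume only that $\alpha\{0\}=0$. The sum of $u^{b-1}\prod_{i\le b}(k_i-1)!$ over all partitions of an $N$-set, with $k_1,\dots,k_b$ the block sizes, is $(1+u)_{N-1}$. So (2.3) and (3.2) give

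$$M(x,\theta)\propto\frac{\prod_j(1+\alpha\{y_j-\theta\})_{n_j-1}}{\Gamma(a+nF_n(\theta))\,\Gamma(a+n-nF_n(\theta))}.$$

When $\alpha_0$ has a density, continuous or not, this gives (1.1).

*The converse.* From now on $\mu$ is any prior on $\mathscr P^*$.

**THEOREM 2.** *Assume A1 and A2.*

(i) *Under B, the posterior has the form (1.2) for every $n$ if and only if $\mu\in\mathscr S(\alpha_0)$.*

(ii) *If $g$ is symmetric and B fails, then (1.2) holds for every $n$ under some prior outside $\mathscr S(\alpha_0)$. This prior can be chosen mutually absolutely continuous with $\mathscr D_\alpha^*$.*

The proof needs two lemmas. For $\mathbf n=(n_1,\dots,n_m)$ and $n=|\mathbf n|$, define a measure on the points of $\mathscr R^m$ with distinct coordinates by

$$H_{\mathbf n}(dy)=\frac{2^{n-m}}{\prod_jg(y_j)}\;E\prod_{j=1}^mF\{y_j\}^{n_j-1}F(dy_j),\qquad H_\emptyset=1.\tag{3.5}$$

The expectation is the probability that the errors have a specified tie partition with block sizes $\mathbf n$ and that the block values lie in $dy$. Under A1, $H_{\mathbf n}$ is finite on bounded sets. It is not assumed to have a density. Let $H_{\mathbf n}^t$ be its image under addition of $t$ to every coordinate.

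We call a family of measures indexed by vectors *symmetric* if each member is carried by the points with distinct coordinates, and permuting the entries of the index permutes the coordinates correspondingly. The family (3.5) is symmetric.

**LEMMA 2.** *Assume A1 and $EF\{0\}=0$.*

(i) *For every $\mathbf n$, every $t$ and either sign,*

$$H^t_{\mathbf n}(dy)=\sum_jI\{\pm(y_j-t)>0\}\,H^t_{\mathbf n+e_j}(dy)+\int_w g_\pm(w-t)\,H^t_{(\mathbf n,1)}(dy,dw).\tag{3.6}$$

(ii) *$\mu\in\mathscr S(\alpha_0)$ if and only if every $H_{\mathbf n}$ is a multiple of Lebesgue measure on each open orthant. The multiple is then $p(\mathbf k;\mathbf l)$, where $\mathbf k$ and $\mathbf l$ are the entries of $\mathbf n$ at the negative and positive coordinates.*

PROOF. (i) Almost surely $F$ gives mass $\frac12$ to each open half-line. Thus for distinct $y_j$,

$$\tfrac12=\sum_{j:\,y_j>0}F\{y_j\}+F\big((0,\infty)\setminus\{y_1,\dots,y_m\}\big).$$

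Insert this identity under the expectation in (3.5) to get (3.6) with $t=0$ and the plus sign. The minus sign is similar, and translation gives all $t$.

(ii) Necessity and the value of the multiple follow from (3.4). For sufficiency, let $W^\pm$ be the ranked atom masses of $2F$ on the two half-lines, and define $p$ by (2.2). Conditioning on $F$ shows that the signs and ties of the errors form a given signed partition $\tau$ with probability $2^{-n}p(\tau)$. By hypothesis, given $\tau$ the block values are independent with densities $g_\pm$. So for every $n$ the errors have the same law as under the prior (2.1) built from these weights. By uniqueness in de Finetti's theorem, $\mu$ is that prior. □

The next lemma is the central step. Its hypothesis gives direct control only over a coordinate of multiplicity one, and only when that coordinate is tested against a translate of $g_+$ starting to the left of all the others. Its conclusion removes both restrictions.

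**LEMMA 3.** *Assume A1. Let $\{J_{\mathbf l}\}$ be a symmetric family, where $J_{\mathbf l}$ is a measure on $(0,\infty)^d$, $d$ is the length of $\mathbf l$, and $J_\emptyset<\infty$. Suppose that for every $\mathbf l$ and every $t\ge0$,*

$$J_{\mathbf l}(dv)=\sum_jJ_{\mathbf l+e_j}(dv)+\int_wg_+(w-t)\,J_{(\mathbf l,1)}(dv,dw)\quad\text{on }(t,\infty)^d.\tag{3.7}$$

*Then $Q_{\mathbf l}(t_1,\dots,t_d)=\int\prod_jg_+(v_j-t_j)\,J_{\mathbf l}(dv)$ is finite and constant on $[0,\infty)^d$.*

PROOF. Write $f_t=g_+(\cdot-t)$, and let the minimum of an empty vector be $\infty$. Integrating (3.7) gives

$$Q_{\mathbf l}(\mathbf t)=\sum_jQ_{\mathbf l+e_j}(\mathbf t)+Q_{(\mathbf l,1)}(\mathbf t,s),\qquad0\le s\le\min\mathbf t.\tag{3.8}$$

*Step 1: bounds.* Choose $j$ with $t_j$ smallest. If $l_j\ge2$, then (3.8) shows that lowering $l_j$ by one does not decrease $Q_{\mathbf l}(\mathbf t)$. If $l_j=1$, then (3.8) with $s=t_j$ shows the same for deleting that coordinate. Repeating, we get $Q_{\mathbf l}\le J_\emptyset$.

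Hence the $J_{\mathbf l}$-measures of unit cubes are bounded. By the summability in A1, for each finite $K$ the function $\bar f=\sup_{0\le t\le K}f_t$ satisfies

$$\int\prod_j\bar f(v_j)\,J_{\mathbf l}(dv)<\infty.\tag{3.9}$$

*Step 2: moving the smallest arguments together.* Put

$$R_{\mathbf a,\mathbf b}(s)=Q_{(\mathbf a,\mathbf b)}(s,\dots,s,\mathbf u),$$

where the arguments $s$ belong to $\mathbf a$ and the arguments $\mathbf u$ to $\mathbf b$. We claim that for all $\mathbf a,\mathbf b,\mathbf u$ this is constant on $0\le s\le\min\mathbf u$. We use induction on $|\mathbf a|$ and, for fixed $|\mathbf a|$, on the last entry of $\mathbf a$. For empty $\mathbf a$ there is nothing to prove.

Suppose first that $\mathbf a=(\mathbf a',1)$, and abbreviate $R=R_{\mathbf a,\mathbf b}$. Denote the coordinates belonging to $\mathbf a'$, 1 and $\mathbf b$ by $z$, $w$ and $y$. Let $0\le s<t\le\min\mathbf u$. The induction hypothesis for $\mathbf a'$, $(1,\mathbf b)$ and $(t,\mathbf u)$ lets us replace each $f_t(z_i)$ by $f_s(z_i)$ in the integral defining $R(t)$. Therefore

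$$R(t)-R(s)=\int[f_t(w)-f_s(w)]\prod_if_s(z_i)\prod_jf_{u_j}(y_j)\;dJ_{(\mathbf a',1,\mathbf b)}.\tag{3.10}$$

Let $z_*=\min z$. The integrand vanishes if $z_*\le s$, or if some $y_j\le t$. Where all coordinates of $(z,y)$ exceed $t$, equation (3.7) for $(\mathbf a',\mathbf b)$ holds at both $s$ and $t$. Integrating out $w$ against $f_s$ or against $f_t$ then gives the same measure, so this region contributes 0. Thus (3.10) may be restricted to $s<z_*\le t$.

Now fix $t$, put $s_k=kt/N$, and add the restricted identities for the intervals $(s_{k-1},s_k]$. This gives $R(t)-R(0)=\int\Phi_N\,dJ_{(\mathbf a',1,\mathbf b)}$, where

$$\Phi_N=\sum_{k=1}^NI\{s_{k-1}<z_*\le s_k\}\,[f_{s_k}(w)-f_{s_{k-1}}(w)]\prod_if_{s_{k-1}}(z_i)\prod_jf_{u_j}(y_j).$$

At each point at most one indicator is nonzero. So $|\Phi_N|$ is dominated, uniformly in $N$, by an integrand of the form (3.9). For that one term, $s_{k-1}$ and $s_k$ tend to $z_*$ as $N\to\infty$. Almost everywhere $w\ne z_*$, because the coordinates are distinct, and $g_+$ is continuous away from 0. Hence $\Phi_N\to0$ almost everywhere, and $R(t)=R(0)$.

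Suppose next that the last entry of $\mathbf a$ is at least 2. Obtain $\mathbf a'$ by lowering it by one. By (3.8) and symmetry,

$$R_{\mathbf a,\mathbf b}=R_{\mathbf a',\mathbf b}-\sum_jR_{\mathbf a',\mathbf b+e_j}-\sum_{i\text{ not last}}R_{\mathbf a'+e_i,\mathbf b}-R_{(1,\mathbf a'),\mathbf b}.$$

In each term on the right, the first index has either a smaller sum than $\mathbf a$, or the same sum and a smaller last entry. This completes the induction.

*Step 3.* Starting from any $\mathbf t$, raise its smallest coordinates together until they reach the next smallest, and repeat. By Step 2 this leads to the diagonal without changing $Q_{\mathbf l}$. Step 2 with $\mathbf b$ empty shows that $Q_{\mathbf l}$ is constant on the diagonal. □

PROOF OF THEOREM 2. (i) Every member of $\mathscr S(\alpha_0)$ satisfies (1.2), by (3.3).

Conversely, assume (1.2) for all $n$. Let $P_t$ be the law of $(t+\varepsilon_1,\dots,t+\varepsilon_n)$, and let $P_X$ be the law of $X$. Compare the two disintegrations of the law of $(X,\theta)$. There is a set $T$ with $\nu(T)=1$ such that, for all $n$ and all $t\in T$,

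$$P_t(dx)=L(x,t)\,{\prod}^*g(x_i-t)\,P_X(dx).$$

Let $x(y)$ be the vector in which $y_1$ is repeated $n_1$ times, $y_2$ is repeated $n_2$ times, and so on. Restricting to such vectors gives

$$H^t_{\mathbf n}(dy)=L(x(y),t)\,\Lambda_{\mathbf n}(dy),\qquad t\in T,\tag{3.11}$$

where $\Lambda_{\mathbf n}$ is a finite measure not depending on $t$.

By A2, $T$ is dense and uncountable. If $EF\{0\}$ were positive, (3.11) would give $\Lambda_{(1)}$ an atom at every point of $T$. So $EF\{0\}=0$, and Lemma 2 applies.

Since $L$ is a step factor, (3.11) shows that for $s<t$ in $T$,

$$H^s_{\mathbf n}=H^t_{\mathbf n}\quad\text{on }(\mathscr R\setminus[s,t])^m.\tag{3.12}$$

This extends to all real $s<t$. Indeed, let $\varphi$ be continuous with compact support in the open set in (3.12). Its support stays in that set under small changes of $s$ and $t$, and $t\mapsto\int\varphi\,dH_{\mathbf n}^t$ is continuous.

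Fix $\mathbf k$ and a bounded Borel subset $S$ of the corresponding negative orthant. For $S'$ in the positive orthant put $J_{\mathbf l}(S')=H_{(\mathbf k,\mathbf l)}(S\times S')$. For $t\ge0$, restrict (3.6), with the plus sign, to $S\times(t,\infty)^d$. All coordinates that contribute, including $w$, lie outside $[0,t]$. By (3.12) we may therefore replace $H^t$ by $H$, and the result is (3.7).

Lemmas 3 and 1(i) now show that $H_{(\mathbf k,\mathbf l)}(S\times\cdot)$ is a multiple of Lebesgue measure on the positive orthant. By reflection, $H_{(\mathbf k,\mathbf l)}(\cdot\times S')$ is a multiple of Lebesgue measure on the negative orthant for each bounded $S'$. So $H_{(\mathbf k,\mathbf l)}$ is a multiple of Lebesgue measure on the product of the two orthants. By symmetry and Lemma 2(ii), $\mu\in\mathscr S(\alpha_0)$.

(ii) Here $G_-=G_+$. Let $\lambda$ be a zero with $\operatorname{Re}\lambda\ge0$, so that $\lambda\ne0$. Put $U_\pm=\int e^{-\lambda|x|}F_\pm(dx)$. Under $\mathscr D_\alpha^*$ these are independent, have mean 0, and are bounded by 1 in modulus. Hence

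$$\mu(dF)=\big(1+\tfrac12\operatorname{Re}(U_-U_+)\big)\,\mathscr D_\alpha^*(dF)$$

is a probability measure equivalent to $\mathscr D_\alpha^*$.

Under $\mathscr D_\alpha^*$ and given the errors, $F_-$ and $F_+$ are independent Dirichlet processes. Their parameters are $a\beta_\pm$ plus unit masses at the errors of the corresponding sign (Ferguson, 1973). So the law of the errors under $\mu$ has density

$$1+\frac{\operatorname{Re}\sum_{\varepsilon_i<0<\varepsilon_j}e^{-\lambda(\varepsilon_j-\varepsilon_i)}}{2(a+k)(a+n-k)}$$

relative to their law under $\mathscr D_\alpha^*$, where $k$ is the number of negative errors. With $\varepsilon_i=X_i-\theta$ this is a step factor, and multiplying (1.1) by it gives (1.2). However, on $y_1<0<y_2$ the measure $H_{(1,1)}$ has the nonconstant density $1+\operatorname{Re}e^{-\lambda(y_2-y_1)}/(2(a+1)^2)$. Thus $\mu\notin\mathscr S(\alpha_0)$. □

*Recovering the prior from the posterior.* Let $q(\mathbf k;\mathbf l)$ be a strictly positive function that does not depend on the order of the entries of $\mathbf k$ or of $\mathbf l$. Consider the requirement

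$$\nu(d\theta|X)=c(X)\,q(\mathbf k(\theta);\mathbf l(\theta))\,{\prod}^*g(X_i-\theta)\,\nu(d\theta)\quad\text{for every }n.\tag{3.13}$$

**THEOREM 3.** *Assume A1 and A2.*

(i) *Under C, for each $q$ at most one prior on $\mathscr P^*$ satisfies (3.13), and it belongs to $\mathscr S(\alpha_0)$.*

(ii) *If in addition $q$ depends only on $|\mathbf k|$ and $|\mathbf l|$, that prior is either $\mathscr D^*_{2a\alpha_0}$ for some $a>0$ or the point mass at $\alpha_0$.*

(iii) *If C fails, each member of $\mathscr S(\alpha_0)$ has the same posteriors of $\theta$, for every $n$, as some prior outside $\mathscr S(\alpha_0)$.*

*In particular, $\mathscr D_\alpha^*$ is the only prior satisfying (1.1) for every $n$ if and only if C holds.*

PROOF. (i) We may take $q(\emptyset;\emptyset)=1$. Given $\mathbf n$, $y$ and $t$, split $\mathbf n$ into $\mathbf k=\mathbf k(t)$ and $\mathbf l=\mathbf l(t)$ as in N2, and write

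$$q_t(\mathbf n,y)=q(\mathbf k;\mathbf l),\qquad q_t^-=q((\mathbf k,1);\mathbf l),\qquad q_t^+=q(\mathbf k;(\mathbf l,1)).$$

As in the preceding proof, $EF\{0\}=0$. By (3.11), $H_{\mathbf n}^t(dy)=q_t(\mathbf n,y)h_{\mathbf n}(dy)$ for $t\in T$, where $\{h_{\mathbf n}\}$ is a symmetric family of locally finite measures not depending on $t$, and $h_\emptyset=1$. For $t\in T$, (3.6) becomes

$$q_t(\mathbf n,y)h_{\mathbf n}(dy)=\sum_{j:\,\pm(y_j-t)>0}q_t(\mathbf n+e_j,y)h_{\mathbf n+e_j}(dy)+q_t^\pm\int_wg_\pm(w-t)\,h_{(\mathbf n,1)}(dy,dw).\tag{3.14}$$

Fix a countable dense set $T_0\subset T$. Letting $t\to-\infty$ in $T_0$ shows that each $h_{\mathbf n}$-null set is null for $h_{\mathbf n+e_j}$ and for the $y$-marginal of $h_{(\mathbf n,1)}$. We can therefore write

$$h_{\mathbf n+e_j}(dy)=\rho_j(y)h_{\mathbf n}(dy),\qquad h_{(\mathbf n,1)}(dy,dw)=h_{\mathbf n}(dy)\kappa_y(dw).$$

Put $u_\pm(t)=\int g_\pm(w-t)\kappa_y(dw)$. For $h_{\mathbf n}$-almost every $y$, the measure $\kappa_y$ has no atom at any $y_j$, and

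$$q_t(\mathbf n,y)=\sum_{j:\,\pm(y_j-t)>0}q_t(\mathbf n+e_j,y)\rho_j(y)+q_t^\pm u_\pm(t),\qquad t\in T_0.\tag{3.15}$$

Fix such a $y$. On $T_0$, the functions $u_\pm$ are bounded, and they are constant on each component of $\mathscr R\setminus\{y_1,\dots,y_m\}$. Boundedness gives $\sup_t\kappa_y[t,t+1]<\infty$. By A1 and dominated convergence, $u_\pm$ is then continuous at every point that is not an atom of $\kappa_y$. This includes each $y_j$, so the constants on adjacent intervals agree, and $u_\pm$ is constant outside a countable set.

By Lemma 1(ii), and (3.15) with $t>\max y$,

$$\kappa_y(dw)=\xi(\mathbf n)\,dw,\qquad\xi(\mathbf n)=q(\mathbf n;\emptyset)/q(\mathbf n;(1)).\tag{3.16}$$

Now move $t$ leftward across the $y_j$ in (3.15), with the plus sign. This gives a triangular system with positive diagonal, which determines the $\rho_j(y)$ from $q$. By induction on $|\mathbf n|$, the function $q$ determines every $h_{\mathbf n}$. Two priors satisfying (3.13) thus have the same $H^t_{\mathbf n}$ at a point $t$ common to their sets $T$. They give the errors the same law for every $n$, and so are equal.

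Next, (3.15) with $t<\min y$ and (3.16) give

$$\sum_jq(\emptyset;\mathbf n+e_j)\,h_{\mathbf n+e_j}=\big[q(\emptyset;\mathbf n)-\xi(\mathbf n)q(\emptyset;(\mathbf n,1))\big]\,h_{\mathbf n}.\tag{3.17}$$

We claim that each $h_{\mathbf n}$ is invariant under translation of its last coordinate. If the last entry of $\mathbf n$ is 1, this is (3.16). Equation (3.17) expresses $h_{\mathbf n+e_m}$ through measures whose index has last entry $n_m$, so the claim follows by induction on that entry. By symmetry, $h_{\mathbf n}(dy)=\eta(\mathbf n)\,dy$ for a constant $\eta(\mathbf n)$. Then (3.12) and continuity of translation, or directly a passage to the limit $t\to0$ in $T$, give $H_{\mathbf n}=q_0(\mathbf n,\cdot)h_{\mathbf n}$ on each open orthant. By Lemma 2(ii), $\mu\in\mathscr S(\alpha_0)$ and $p(\mathbf k;\mathbf l)=q(\mathbf k;\mathbf l)\eta(\mathbf k,\mathbf l)$.

(ii) This part follows the pattern of Johnson's sufficientness argument (Zabell, 1982). Write $q(k,l)$ for the value at $|\mathbf k|=k$ and $|\mathbf l|=l$. For any set $I$ of indices, with $l=\sum_{j\in I}n_j$, (3.14) gives

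$$\frac{q(n-l,l)}{q(n-l,l+1)}\,\eta(\mathbf n)=\eta(\mathbf n,1)+\sum_{j\in I}\eta(\mathbf n+e_j).\tag{3.18}$$

Taking $I$ empty gives $\eta(\mathbf n,1)=\xi_n\eta(\mathbf n)$, with $\xi_n>0$. In particular $\eta(1^n)>0$, where $1^n$ is a vector of $n$ ones. Taking $\mathbf n=1^n$ shows that the ratio in (3.18) is $\xi_n+l\zeta_n$, where $\zeta_n=\eta(2,1^{n-1})/\eta(1^n)$. Taking $I=\{j\}$ then gives $\eta(\mathbf n+e_j)=n_j\zeta_n\eta(\mathbf n)$.

Computing $\eta(2,1^n)$ from $\eta(1^n)$ in the two possible orders gives $\xi_n\zeta_{n+1}=\zeta_n\xi_{n+1}$. So $\zeta_n=\gamma\xi_n$ for all $n\ge1$ and a single $\gamma\ge0$. Consequently

$$p(\mathbf k;(\mathbf l,1))=\frac{p(\mathbf k;\mathbf l)}{1+\gamma|\mathbf l|},\qquad p(\mathbf k;\mathbf l+e_j)=\frac{\gamma l_j\,p(\mathbf k;\mathbf l)}{1+\gamma|\mathbf l|}.$$

The minus sign in (3.14) gives the same recursions in $\mathbf k$, with the same $\gamma$, since $\eta$ is common to both sides. If $\gamma>0$, they generate the product of the two expressions (2.3) with $a=1/\gamma$. If $\gamma=0$, there are no ties and the errors are i.i.d. from $\alpha_0$.

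(iii) Choose a real $\omega\ne0$ with $\int e^{i\omega x}g_\pm(x)\,dx=0$ for both signs. For each $\chi$, the function $g(x)(1+\frac12\cos(\omega x+\chi))$ is a probability density with median 0. Use it as the base density in (2.1), keep the law of the weights, and average over $\chi$ uniform on $[0,2\pi]$. By (3.4), this multiplies the law of the errors by

$$\frac1{2\pi}\int_0^{2\pi}{\prod}^*\big(1+\tfrac12\cos(\omega\varepsilon_i+\chi)\big)\,d\chi.$$

This factor is positive and unchanged by a common shift of the errors, so the posterior of $\theta$ is unchanged. On $y_1<0<y_2$ the new $H_{(1,1)}$ has density $1+\frac18\cos\omega(y_2-y_1)$. By Lemma 2(ii), the new prior lies outside $\mathscr S(\alpha_0)$. □

## 4. Remarks on the posterior distribution of θ.

Doss observed that the step factor in (1.1) pulls the posterior toward the sample median. Theorem 1 shows that this effect depends on the weights.

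Let $\alpha_0$ be nonatomic, let $W^-$ and $W^+$ be i.i.d., and suppose that there are no ties. Then $M=D_kD_{n-k}$, where $k=nF_n(\theta)$ and $D_k=E\pi_{1^k}(W^+)$. For Pitman–Yor weights with discount $\delta\in(0,1)$ and strength $a>-\delta$, Theorem 3.2 of Pitman (2006) gives

$$\frac{D_{k+1}}{D_k}=\delta+\frac{a(1-\delta)}{a+k},\qquad k\ge1.$$

Within the range of the data, $M$ is therefore largest at the sample median if $a>0$, flat if $a=0$, and smallest at the sample median if $a<0$.

Doss also noted that the star persists as $a\to\infty$. In fact, under our conditions no nondegenerate prior removes it.

**PROPOSITION.** *Assume A1, A2 and B. Suppose that for $n=1$ and $n=2$, (1.2) holds with the full product in place of $\prod^*$. Then $F=\alpha_0$ almost surely.*

PROOF. The argument leading to (3.12) shows that $EF\{0\}=0$. It also shows that (3.12) holds for $EF(dv)/g(v)$ and for

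$$K(dv,dw)=E[F(dv)F(dw)]/(g(v)g(w)),$$

with the diagonal now included. The first measure is thus a multiple of Lebesgue measure on each half-line, so $EF=\alpha_0$. For $0\le s\le t$, (3.12) and $F(0,\infty)=\frac12$ give

$$\int g_+(v-t)g_+(w-s)\,dK=\int g_+(v-t+s)g_+(w)\,dK=\int g_+(v-t+s)\,dv=1.$$

By symmetry this holds for all $s,t\ge0$. By Lemma 1(i), $K$ is Lebesgue measure on $(0,\infty)^2$. So $F(S)$ has variance 0 for every Borel $S\subset(0,\infty)$. The negative half-line is treated in the same way. □

If the scale is also unknown, the characterization holds for the joint posterior with no condition on zeros.

**THEOREM 4.** *Assume A1. Let $X_i=\theta+\sigma\varepsilon_i$, where $(\theta,\sigma)$ is independent of $F$ and the errors, and its law $\nu$ has a positive density on $\mathscr R\times(0,\infty)$. Then $\mu\in\mathscr S(\alpha_0)$ if and only if for every $n$ there is a step factor $L$ with*

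$$\nu(d\theta,d\sigma|X)=L(X,\theta)\,{\prod}^*\Big[\frac1\sigma\,g\Big(\frac{X_i-\theta}\sigma\Big)\Big]\,\nu(d\theta,d\sigma).$$

PROOF. For $\mu\in\mathscr S(\alpha_0)$ the formula follows from (3.4). Conversely, the argument for (3.11) gives

$$\sigma^mH_{\mathbf n}\big((dy-t)/\sigma\big)=L(x(y),t)\,\Lambda_{\mathbf n}(dy)\quad\text{for almost all }(t,\sigma).$$

Fix a $t$ at which this holds for almost all $\sigma$. The measure $S\mapsto\sigma^mH_{\mathbf n}(S/\sigma)$ is then the same for almost all $\sigma$. By continuity it equals $H_{\mathbf n}$ for all $\sigma$. Hence (3.11) holds for almost all $t$, and the proof of Theorem 2(i) applies through the use of Lemma 3. It remains to replace Lemma 1(i).

Apply Lemma 3 with $S/\sigma$ in place of $S$, and use the scale invariance. It follows that $\int\prod_j\sigma^{-1}g_+((v_j-t_j)/\sigma)\,J_{\mathbf l}(dv)$ equals a constant $c_\sigma$ on $[0,\infty)^d$. With $\varphi$ and the bounded continuous function $\psi$ of (2.4), we get

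$$c_\sigma\int\varphi=\int\psi(\sigma x)\prod_jg_+(x_j)\,dx\longrightarrow\psi(0)=\int\varphi\,dJ_{\mathbf l}\qquad(\sigma\to0).$$

So $J_{\mathbf l}$ is a multiple of Lebesgue measure, and the proof ends as before. □

## 5. Estimation of quantiles.

Let $\alpha_0$ be nonatomic, and let $S_1,\dots,S_K$ be a Borel partition of $\mathscr R$ with $z_i=\alpha_0(S_i)>0$. Construct $F^i$ as in (2.1) from the base measure $\alpha_0(\cdot|S_i)$ and weights $W^i$, where $(W^1,\dots,W^K)$ has any law. Put

$$F=\sum_iz_iF^i,\qquad p(\mathbf k^1;\dots;\mathbf k^K)=E\prod_i\pi_{\mathbf k^i}(W^i).$$

Let $\theta$ be a Euclidean parameter, and let $X_j=\Psi_\theta(\varepsilon_j)$. Here each $\Psi_\theta$ is an increasing bijection of $\mathscr R$, and $\Psi_\theta(u)$ is jointly measurable. Let $\mathbf k^i(\theta)$ list the multiplicities of the $m_i(\theta)$ distinct observations in $\Psi_\theta(S_i)$. Let $\nu_m$ be the posterior from $m$ observations in the model with $F=\alpha_0$.

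**THEOREM 5.** (i) *For every $\nu$,*

$$\nu(d\theta|X)=c(X)\,p(\mathbf k^1(\theta);\dots;\mathbf k^K(\theta))\prod_iz_i^{|\mathbf k^i(\theta)|-m_i(\theta)}\;\nu_m(d\theta|Y).\tag{5.1}$$

(ii) *Let $\Psi_\theta(u)=\theta+u$, $S_1=(-\infty,0]$, $S_2=(0,\infty)$ and $z=\alpha_0(S_1)$. Assume A1 with the median replaced by the $z$th quantile, A2, and B for the normalized restrictions $g_\pm$ of $g$. Then a prior on $\{F:F(0^-)\le z\le F(0)\}$ satisfies (1.2) for every $n$ if and only if it arises from the construction above.*

PROOF. (i) A specified tie partition, together with a specified assignment of its blocks to the sets $S_i$, has probability $p(\mathbf k^1;\dots;\mathbf k^K)\prod_iz_i^{|\mathbf k^i|}$. Given these, the block values are independent, and a value assigned to $S_i$ has density $1/z_i$ on $S_i$ relative to $\alpha_0$. Since $\Psi_\theta$ preserves ties, this is the analogue of (3.4), and (5.1) follows as in Theorem 1.

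(ii) One direction follows from (5.1). For the other, replace $2^{n-m}$ in (3.5) by

$$\prod_{y_j\le0}z^{1-n_j}\prod_{y_j>0}(1-z)^{1-n_j}.$$

Lemma 2 holds as before, with half-line masses $z$ and $1-z$. The right side of (3.11) acquires a factor that is constant in $t$ between the $y_j$, so (3.12) is unchanged. Lemmas 1 and 3 do not use the masses of the half-lines. The proof of Theorem 2(i) therefore applies. □

For independent Poisson–Dirichlet weights with parameters $2az_i$, the factor multiplying $\nu_m$ in (5.1) is proportional to $\prod_iz_i^{|\mathbf k^i|}/\Gamma(2az_i+|\mathbf k^i|)$. This recovers Theorem 3 of Doss (1985) and formulas (3.2)–(3.3) of Hjort (1996).
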